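# SHAPE OPTIMIZATION IN PLANE CONTACT PROBLEMS. THE COMPLEXITY OF FINDING A GLOBAL OPTIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study the worst-case cost of computing a globally optimal contact boundary, among Lipschitz graphs with prescribed area, for a plane linearly elastic body on a rigid frictionless foundation. If a uniformly elliptic material and bounded loads are given on an $n\times n$ grid, a shape whose potential energy is within $1/n$ of the global minimum can be computed in time $\exp(C\log^3 n)$. The same holds for quadratic integral costs. Under the Exponential Time Hypothesis the exponent 3 cannot be lowered, already for the energy of a fixed homogeneous isotropic material clamped along the top side.*

**Résumé.** — *Pour un corps élastique plan en contact sans frottement, avec des données bornées sur une grille $n\times n$, on calcule un graphe lipschitzien d'énergie minimale à $1/n$ près en temps $\exp(C\log^3 n)$. Sous l'hypothèse du temps exponentiel, l'exposant 3 est optimal lorsque le corps est encastré sur son côté supérieur.*

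## 1. INTRODUCTION

Haslinger and Neittaanmäki [8] design the contact boundary of a plane elastic body by minimizing its potential energy at equilibrium. They prove that *global* minimizers of the finite element problems converge, along a subsequence, to an optimal shape. Their algorithm is a descent method, and they point out that it may stop at a local minimum, since the cost is not convex. The convergence theorem thus concerns shapes that the algorithm is not known to find. We ask how much work it takes to find such shapes.

Later work provides shape derivatives for contact problems [13] and, for linear state equations, convergence to stationary shapes [5]. Moment hierarchies [18] and mixed-integer programming [11] certify global optimality in other discretized design problems, but as far as we know without a subexponential bound on the running time. Exhaustive search over Lipschitz graphs takes time exponential in a power of the inverse accuracy.

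We consider the problem of [8] in the unit square, with bounded data on an $n\times n$ grid and accuracy $1/n$. Sections 2 and 3 contain the setting and the discretization. In Section 4 we solve the problem globally in time
$$\exp(C\log^3 n),$$
with no assumption on the optimal shape or on the contact set. In Section 5 we show that, under the Exponential Time Hypothesis, time
$$\exp\big(c\log^3 n/(\log\log n)^9\big)$$
does not suffice. For this the top side is clamped, the material and the admissible shapes are fixed, and only the loads vary.

Both bounds reflect one fact. The displacement along a vertical cut involves $\log n$ scales, with $\log n$ significant modes per scale and $\log n$ digits per mode. The algorithm enumerates this information, and the hard examples use nearly all of it.

Several ideas are borrowed. Dynamic programming over compressed interfaces is modelled on Arora [2]. Low-dimensional approximation of local solutions goes back to [4, 3], and the sharp rate for scalar equations is proved in [10]. Lemma 4.1 is a discrete elastic version of that rate, and its comparison of determinants comes from the theory of harmonic functions of polynomial growth [16]. Quasi-polynomial lower bounds obtained by grouping Boolean variables into blocks are known for combinatorial problems [1, 15]. We know of no earlier bound of this kind in shape optimization.

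## 2. SETTING OF THE PROBLEM

Let $\hat\Omega=(0,1)^2$. Fix rational numbers $0<m<C_0\le 1/2$ and $C_1>0$, and put
$$\mathcal U=\{\alpha\in C^{0,1}([0,1]) : 0\le\alpha\le C_0,\ |\alpha'|\le C_1\},\qquad \mathcal U_{ad}=\Big\{\alpha\in\mathcal U:\int_0^1\alpha=m\Big\}.$$
The body is $\Omega(\alpha)=\{x\in\hat\Omega: x_2>\alpha(x_1)\}$, and $\Gamma_C(\alpha)$ is the graph of $\alpha$. At least one of the top, left and right sides of $\hat\Omega$ is clamped. The clamped part of $\partial\Omega(\alpha)$ is $\Gamma_D$, and the part on the remaining ones of these three sides is $\Gamma_P$. Let
$$V(\alpha)=\{v\in H^1(\Omega(\alpha))^2: v=0\text{ on }\Gamma_D\},\qquad K(\alpha)=\{v\in V(\alpha): v_2\ge -x_2\text{ on }\Gamma_C(\alpha)\}.$$

The elasticity coefficients have the usual symmetries and satisfy $c_0|e|^2\le C_{ijkl}e_{ij}e_{kl}\le c_0^{-1}|e|^2$ for symmetric $e$, with a fixed $c_0>0$. Put
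$$a_G(u,v)=\int_G C_{ijkl}\,\varepsilon_{kl}(u)\varepsilon_{ij}(v)\,dx,\qquad a_\alpha=a_{\Omega(\alpha)},$$
$$\langle L,v\rangle_\alpha=\int_{\Omega(\alpha)}F\cdot v\,dx+\int_{\Gamma_P}P\cdot v\,ds,\qquad J_\alpha(v)=\tfrac12a_\alpha(v,v)-\langle L,v\rangle_\alpha .$$
The state $u(\alpha)$ minimizes $J_\alpha$ over $K(\alpha)$, and $E(\alpha)=J_\alpha(u(\alpha))$. The design problem is
$$(\mathbf P)\qquad\text{minimize } E(\alpha)\text{ over }\mathcal U_{ad}.$$
Its minimum $E^*$ is attained [7].

Let $n\ge2$ be a power of two. The data have *size $n$* if:

- $C_{ijkl}$ and $F$ are constant on each cell of the uniform $n\times n$ grid, and $P$ is affine on each boundary edge of the grid;
- $|F|\le1$ and $|P|\le1$;
- all values are rational numbers of at most $n$ bits.

To *solve* $(\mathbf P)$ is to return a piecewise linear $\alpha^\circ\in\mathcal U_{ad}$ and a rational $E^\circ$ with
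$$E(\alpha^\circ)\le E^*+1/n,\qquad |E^\circ-E^*|\le 1/n.\tag{2.1}$$
Data of size $n$ also have size $2n$, so higher accuracies are included. Time is counted on a deterministic Turing machine. Constants $C,c$ depend only on the fixed quantities.

Korn's inequality $\|v\|_{1,\Omega(\alpha)}^2\le Ca_\alpha(v,v)$ holds on $V(\alpha)$ uniformly in $\alpha\in\mathcal U$ [17, 9]. Hence $\|u(\alpha)\|_{1,\Omega(\alpha)}\le C$, and the variational inequality gives
$$\|v-u(\alpha)\|^2_{1,\Omega(\alpha)}\le C\,(J_\alpha(v)-E(\alpha))\qquad\forall v\in K(\alpha).\tag{2.2}$$

## 3. FINITE ELEMENT APPROXIMATION OF (P)

We use a fixed mesh, so that the equations away from $\Gamma_C$ do not depend on the design. We first need higher integrability of the state.

**LEMMA 3.1.** *There is $p>2$ such that $\|u(\alpha)\|_{W^{1,p}(\Omega(\alpha))}\le C$ for all $\alpha\in\mathcal U$ and all data with $|F|,|P|\le1$. The same holds for the minimizer of $J_\alpha$ over $V(\alpha)$.*

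*Proof.* Let $D_r$ be a small disc centred in $\Omega(\alpha)$, and $\Omega_r=D_r\cap\Omega(\alpha)$. Let $\chi$ be a cutoff equal to 1 on $D_r$ and supported in $D_{2r}$. Choose a constant vector $b$ as follows:

- $b=0$ if $D_{2r}$ meets $\Gamma_D$;
- otherwise, if $D_{2r}$ meets $\Gamma_C$, $b$ is $(0,6r)$ plus the mean of $u$ on $\Gamma_C\cap D_{3r}$;
- in the remaining case, $b$ is the mean of $u$ on $\Omega_{3r}$.

With $z=u-b$, the field $u-\chi^2z$ is admissible in each case. Therefore $a_\alpha(z,\chi^2z)\le\langle L,\chi^2z\rangle_\alpha\le C\|\chi^2z\|_{W^{1,1}}$. Moreover,
$$a_\alpha(\chi z,\chi z)\le a_\alpha(z,\chi^2z)+Cr^{-2}\|z\|^2_{0,\Omega_{2r}} .$$
Korn's inequality for $\chi z\in V(\alpha)$ and Young's inequality yield
$$\|\nabla u\|^2_{0,\Omega_r}\le Cr^{-2}\|z\|^2_{0,\Omega_{2r}}+Cr^2 .$$
The domains $\Omega(\alpha)$ are uniformly bi-Lipschitz images of a square. The Sobolev–Poincaré and trace inequalities thus give $\|z\|_{0,\Omega_{2r}}\le C\|\nabla u\|_{L^1(\Omega_{Cr})}+Cr^2$.

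Extend $g=1+|\nabla u|$ by zero. We have shown that on every small disc its quadratic mean is at most $C$ times its mean on the $C$ times larger disc. By Gehring's lemma [6, Ch. V], this implies $\|g\|_{L^p}\le C\|g\|_{L^2}$ for some $p>2$ depending only on the constants. ∎

Let $N\ge n$ be a large power of two, $h=1/N$ and $a_i=ih$. Cut each square of the $N\times N$ grid along a diagonal. Let $V_h$ consist of the continuous piecewise linear fields on $\hat\Omega$ that vanish on the clamped sides, and let $\Pi_h$ be nodal interpolation.

Put $\kappa=C_1+1$. Given $\beta\in\mathcal U$, call a node $z$ *low*, *middle* or *high* according as $z_2-\beta(z_1)$ lies below, in or above $[-\kappa h,\kappa h]$. Let $K_h(\beta)$ consist of the $v\in V_h$ whose nodal components lie in $[-N,N]$ and which satisfy
$$v(z)=0\ \text{ at low nodes},\qquad v_2(z)\ge -z_2\ \text{ at middle nodes}.$$
A triangle meeting $\Gamma_C(\beta)$ has only middle nodes, so these fields restrict to elements of $K(\beta)$.

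Let $u_h(\beta)$ be any minimizer of $J_\beta$ over $K_h(\beta)$. Comparison with $0$ gives $\|u_h(\beta)\|_{1,\Omega(\beta)}\le C$. The triangles at a high node lie above $\Gamma_C(\beta)$, so there $|u_h|\le Ch^{-1/2}\|u_h\|_{L^4(\Omega(\beta))}<N$. Consequently
$$a_{\hat\Omega}(u_h(\beta),\phi)=\langle L,\phi\rangle_0\quad\text{for every nodal basis function }\phi\in V_h\text{ at a high node}.\tag{3.1}$$
Here the subscript $0$ refers to $\Omega(0)=\hat\Omega$.

Let $\tilde u(\alpha)$ be the extension of $u(\alpha)$ to $\hat\Omega$ by the reflection $x_2\mapsto2\alpha(x_1)-x_2$. It is bounded in $W^{1,p}$ and vanishes on the clamped sides. Put
$$\Delta=(nh)^{1/4-1/(2p)}.$$

**LEMMA 3.2.** *Fix $M_0$. If $\alpha,\beta\in\mathcal U$ and $\|\alpha-\beta\|_\infty\le M_0h$, then*
$$|E(\alpha)-E(\beta)|\le C\Delta,\qquad J_\beta(u_h(\beta))\le E(\beta)+C\Delta,\qquad \|\tilde u(\alpha)-u(\beta)\|_{1,\Omega(\beta)}\le C\Delta^{1/2}.$$

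*Proof.* Write $\tilde u=\tilde u(\alpha)$ and $d=(h/n)^{1/2}\ge h$. Consider the triangles within distance $d$ of the lines of the data grid, or of the closed region between the two graphs. Their total area is at most $Cnd=C(nh)^{1/2}$. By Hölder's inequality and the $W^{1,p}$-stability of $\Pi_h$, the $H^1$ norm of $\tilde u-\Pi_h\tilde u$ on them is at most $C\Delta$.

Within distance $d$ of any other triangle meeting $\Omega(\beta)$, the field $\tilde u$ solves a system with constant coefficients. The interior $H^2$ estimate bounds the interpolation error on these triangles by $Ch/d\le C\Delta$.

Now set $\Pi_h\tilde u$ to zero at the low nodes, which changes nothing in $\Omega(\beta)$. At middle nodes, raise its second component to $-z_2$ where necessary. Since $\tilde u_2\ge-x_2$ on $\Gamma_C(\alpha)$, Morrey's inequality bounds the change at $z$ by
$$Ch^{1-2/p}\|\nabla\tilde u\|_{L^p(D_{Ch}(z)\cap\hat\Omega)}+Ch .$$
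There are $O(N)$ middle nodes, so the squares of the changes sum to at most $Ch^{1-2/p}$. We obtain $v\in K_h(\beta)$ with $\|v-\tilde u\|_{1,\Omega(\beta)}\le C\Delta$.

Lemma 3.1 also gives $|J_\beta(\tilde u)-J_\alpha(\tilde u)|\le Ch^{1-2/p}$. Hence
$$E(\beta)\le J_\beta(u_h(\beta))\le J_\beta(v)\le E(\alpha)+C\Delta .$$
Exchanging $\alpha$ and $\beta$ proves the first two assertions. The third follows from (2.2) applied to $v$. ∎

## 4. NUMERICAL REALIZATION

For a closed dyadic square $Q$ of side $R\ge h$ in the unit square, let $Q^*$ be the part of the concentric square of side $3R$ that lies in the unit square.

**LEMMA 4.1.** *Let $X$ be the space of $v\in V_h$ such that $a_{\hat\Omega}(v,\phi)=0$ for all $\phi\in V_h$ vanishing outside $Q^*$. For every power of two $\ell$, there is a subspace of $X$ of codimension at most $75\ell$ on which*
$$\max_Q|v|\le CN^2e^{-c\ell}\max_{\hat\Omega}|v| .$$

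*Proof.* If $R<\ell h$, require $v=0$ at the nodes of $\partial Q$. Testing with $v1_Q$ shows that $v=0$ on $Q$.

Otherwise put $s=R/\ell\ge h$. For $0\le j\le\ell$, let $Q_j$ be the part in the unit square of the concentric square of side $R+2js$. Put $A_j(v)=a_{Q_j}(v,v)$. The ring $Q_j\setminus Q_{j-1}$ consists of at most $12\ell$ squares of side $s$. Require the means of $v$ and of $\partial_1v_2-\partial_2v_1$ to vanish on each of them. These are at most $36\ell$ conditions.

Let $\chi$ be a cutoff equal to 0 on $Q_{j-1}$ and to 1 outside $Q_j$, with $|\nabla\chi|\le C/s$. Test with $v-\Pi_h(\chi v)$, and apply the Korn and Poincaré inequalities on each small square. This gives
$$A_j(v)\le A_j(\Pi_h(\chi v))\le C\int_{Q_j\setminus Q_{j-1}}\big(|\nabla v|^2+s^{-2}|v|^2\big)\le C\,(A_j(v)-A_{j-1}(v)).$$
Thus $A_{j-1}\le\vartheta A_j$, with a fixed $\vartheta<1$, on a subspace of codimension at most $36\ell$.

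Let $Y\subset X$ be a subspace of maximal dimension $d$ on which $A_0-\vartheta^{\ell/2}A_\ell$ is positive definite. All $A_j$ are positive definite on $Y$. The eigenvalues of $A_{j-1}$ relative to $A_j$ on $Y$ are at most 1, and all but $36\ell$ of them are at most $\vartheta$. Taking determinants on $Y$, we find
$$\vartheta^{\ell d/2}\le\frac{\det A_0}{\det A_\ell}\le\vartheta^{\ell(d-36\ell)} ,$$
so $d\le72\ell$. By the law of inertia, $A_0\le\vartheta^{\ell/2}A_\ell$ on a subspace of codimension $d$. Three more conditions remove the rigid motions on $Q$. Korn's inequality and inverse estimates finish the proof. ∎

Let $\mathcal U_h$ consist of the $\beta\in\mathcal U$ that are affine on each $[a_{i-1},a_i]$ and have values $y_i=\beta(a_i)\in C_1h\mathbb Z$. Rounding nodal values down shows that every $\alpha\in\mathcal U$ is within $2C_1h$ of $\mathcal U_h$.

The *column* $v^i$ of $v\in V_h$ is its vector of nodal values on the line $x_1=a_i$. The condition $v\in K_h(\beta)$ says that each $v^i$ lies in a box $\mathcal B(i,y_i)$.

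**LEMMA 4.2.** *Given $i$ and $y\in C_1h\mathbb Z\cap[0,C_0]$, one can list in time $\exp(C\log^3N)$ a finite set $\mathcal N(i,y)\subset\mathcal B(i,y)$ with the following property. For every $\beta\in\mathcal U_h$ with $\beta(a_i)=y$, the column $u_h(\beta)^i$ is within $N^{-6}$ of $\mathcal N(i,y)$ in the maximum norm.*

*Proof.* The nodes in the cone
$$\Sigma=\{x: x_2>y+C_1|x_1-a_i|+\kappa h\}$$
are high for every such $\beta$. Consider the fields in $V_h$ that satisfy (3.1) at these nodes and vanish at the low nodes of column $i$. They form an affine space $v^*+X_\Sigma$ that contains $u_h(\beta)$ and does not depend on $\beta$.

Use Euclidean norms of nodal vectors, and take $v^*$ of least norm. Then $|u_h(\beta)-v^*|\le CN^2$. Let $T$ be the map $v\mapsto v^i$ on $X_\Sigma$.

Apart from the low nodes and $O(1)$ others, column $i$ is covered by dyadic squares $Q$ of side at least $h$ with $Q^*\subset\Sigma$. Choosing the side comparable to the distance from the vertex of $\Sigma$, we need $O(1)$ squares of each size, hence $O(\log N)$ in all.

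Apply Lemma 4.1 to each square, with $\ell$ a sufficiently large multiple of $\log N$. Require also that $v$ vanish at the $O(1)$ remaining nodes. Then $\|T\|\le N^{-9}$ on a subspace of codimension $r\le C\log^2N$. So at most $r$ singular values of $T$ exceed $N^{-9}$.

The vector $v^*$ and a truncated singular value decomposition of $T$, accurate to $N^{-10}$, can be computed in polynomial time. Up to an error $CN^{-7}$, the column $u_h(\beta)^i$ equals $(v^*)^i$ plus a combination of $r$ known unit vectors, with coefficients bounded by $CN^2$. List all such combinations with coefficients in $N^{-8}\mathbb Z$. There are at most $N^{Cr}$. Finally, project each one componentwise onto $\mathcal B(i,y)$, which does not increase its distance from $u_h(\beta)^i$. ∎

Splitting the integrals into vertical strips gives
$$J_\beta(v)=\sum_{i=1}^N w_i(y_{i-1},v^{i-1},y_i,v^i),$$
where each $w_i$ can be evaluated exactly in polynomial time.

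**ALGORITHM 4.1**

STEP 0. *Choose $N=n^{O(1)}$ so that $\Delta^{1/2}$ is a sufficiently small multiple of $1/n$. Compute all lists $\mathcal N(i,y)$.*

STEP 1. *Form a layered graph. The vertices of layer $i$ are the triples $(y_i,v^i,S_i)$ with $v^i\in\mathcal N(i,y_i)$ and $S_i\in\frac12C_1h^2\mathbb Z\cap[0,1]$.*

STEP 2. *Join consecutive triples by an edge of length $w_i$ if $|y_i-y_{i-1}|\le C_1h$ and $S_i-S_{i-1}=h(y_{i-1}+y_i)/2$.*

STEP 3. *By dynamic programming, find a shortest path with $S_0=0$ and $|S_N-m|\le2C_1h$. Let $E^\circ$ be its length and $\beta$ its shape.*

STEP 4. *Return $E^\circ$ and the convex combination $\alpha^\circ$ of $\beta$ with the constant $0$ or $C_0$ that has integral $m$.*

**THEOREM 4.1.** *For all data of size $n$, Algorithm 4.1 achieves (2.1) in time $\exp(C\log^3n)$.*

*Proof.* By Lemma 4.2 the graph has at most $\exp(C\log^3N)$ vertices and edges, which gives the time bound.

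Round an optimal shape to $\beta^*\in\mathcal U_h$. Replace each column of $u_h(\beta^*)$ by a nearest element of its list. This changes the field by $O(N^{-5})$ in $H^1$ and produces a path allowed in Step 3. By Lemma 3.2, $E^\circ\le E^*+C\Delta$.

Conversely, the path found defines some $v\in K_h(\beta)$, so $E(\beta)\le J_\beta(v)=E^\circ$. Since $0<m<C_0$, we have $\|\alpha^\circ-\beta\|_\infty\le Ch$. Lemma 3.2 now gives $E^*\le E(\alpha^\circ)\le E^\circ+C\Delta$. ∎

This proof uses that the design and the state minimize the same functional. That feature can be dispensed with.

**THEOREM 4.2.** *Let $\mathcal J(\alpha)=\int_{\Omega(\alpha)}j(x,u(\alpha),\nabla u(\alpha))\,dx$. Suppose that on each cell of the data grid, $j$ is a polynomial of degree at most two in $(u,\nabla u)$, with constant rational coefficients in $[-1,1]$ of at most $n$ bits. Then (2.1), with $\mathcal J$ and its infimum over $\mathcal U_{ad}$ in place of $E$ and $E^*$, can be achieved in time $\exp(C\log^3n)$.*

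*Proof.* Let each vertex record the previous height and column as well. As edge lengths, use the integrals of $j(x,v,\nabla v)$ over the strips of $\Omega(\beta)$. The gradient $g_i$ of $J_\beta$ with respect to $v^i$ depends only on the heights and columns numbered $i-1,i,i+1$. We can therefore retain exactly the paths for which
$$g_i\cdot(b-v^i)\ge-h^2\qquad\forall b\in\mathcal B(i,y_i),\quad 0\le i\le N.\tag{4.1}$$

For $u_h(\beta)$ the left side is nonnegative. Replacing its columns by nearest list elements changes the left side by $O(N^{-3})$. Hence every $\beta\in\mathcal U_h$ belongs to a retained path.

Conversely, summing (4.1) and using convexity gives $J_\beta(v)\le J_\beta(u_h(\beta))+2h$. By Lemma 3.2 and (2.2), $\|v-u(\beta)\|_{1,\Omega(\beta)}\le C\Delta^{1/2}$. So every retained path has length $\mathcal J(\beta)+O(\Delta^{1/2})$.

Finally, Lemmas 3.1 and 3.2 give $|\mathcal J(\alpha)-\mathcal J(\beta)|\le C\Delta^{1/2}$ when $\|\alpha-\beta\|_\infty\le Ch$. We conclude as before. ∎

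## 5. HARD EXAMPLES

In this section only the top side is clamped. The material is homogeneous and isotropic, with fixed rational Lamé constants $\lambda\ge0$ and $\mu>0$.

For bounded functions of compact support on $\mathbb R$, put
$$B(f,g)=-\iint\log|x-y|\,f(x)g(y)\,dx\,dy,\qquad B(f)=B(f,f).$$
On functions of mean zero,
$$B(f,g)=\frac12\int\hat f\,\overline{\hat g}\,\frac{d\omega}{|\omega|},\qquad 0\le B(G')\le\pi\|G\|_{L^2}\|G'\|_{L^2},\tag{5.1}$$
and $B$ is invariant under the dilations $f\mapsto r^{-1}f(\cdot/r)$.

A *path problem* is a directed multigraph with layers $0,\dots,M$. Each edge $e$ joins a layer $i-1$ to layer $i$, and carries a cost $c_e$ and a Lipschitz function $f_e$ on $[i-1,i]$, extended by zero. For a path $\gamma=(e_1,\dots,e_M)$ put
$$f_\gamma=\sum_if_{e_i},\qquad W(\gamma)=\sum_ic_{e_i}-B(f_\gamma).$$
We require $\int f_\gamma=0$ for every path. The problem has *size $Z$* if $Z$ bounds the numbers of vertices and edges, all $|c_e|$, and the maxima and Lipschitz constants of the $f_e$. Its data are assumed computable to any accuracy $Z^{-O(1)}$ in time $Z^{O(1)}$.

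**LEMMA 5.1.** *From a path problem of size $Z$ one can compute, in time $Z^{O(1)}$, loads of size $n=Z^{O(1)}$ and a rational $E^\sharp$ such that:*

(i) *if some path has $W\le0.1$, then $E^*\le E^\sharp-2/n$;*

(ii) *every $\alpha\in\mathcal U_{ad}$ with $E(\alpha)\le E^\sharp+2/n$ determines, through its values at $M$ given points, a path with $W<0.9$.*

*Proof.* We may assume $Z$ large. The parameters $\rho,r,Z_1,\eta,Z_2,t,n$ below are integer powers of two, chosen in this order. They and their inverses are all $Z^{O(1)}$.

*1. Making the choices of edges independent.* A *selection* is any sequence $\gamma=(e_1,\dots,e_M)$ with $e_i$ ending in layer $i$. The formula for $W$ extends to selections, and $|W|\le Z^5$.

Let $\zeta_+=1_{(0,1)}-1_{(1,2)}$ and $\zeta_-(x)=\zeta_+(-x)$. Put $b_0=B(\zeta_\pm)$ and $b_1=B(\zeta_-,\zeta_+)$. The primitives of $\zeta_\pm$ have opposite signs, so two integrations by parts show that $b_1>0$.

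Number the vertices by integers in $[1,Z]$. At each interior junction $x=i$, modify the edges as follows. If $e$ ends at vertex $\sigma$ of layer $i$, add $Z^3\sigma\rho^{-1}\zeta_-((x-i)/\rho)$ to $f_e$. If $e$ starts there, add the same expression with $\zeta_+$. In either case add $Z^6(b_0+b_1)\sigma^2$ to $c_e$.

The logarithmic potentials of $\zeta_\pm$ are bounded and decay like $1/|x|$. Hence the added terms interact with the original $f_\gamma$, and with those at other junctions, by a total of $Z^{O(1)}\rho^{1/2}$. For small $\rho$, the new value of a selection is therefore within $0.01$ of
$$W(\gamma)+b_1Z^6\sum_i\big(\text{end of }e_i-\text{start of }e_{i+1}\big)^2.\tag{5.2}$$

*2. Passing to a flat body.* For a horizontal traction $\phi$ on the bottom of the rectangle $\Omega(m)$, let
$$\mathcal C(\phi)=\sup_{v\in V(m)}\Big\{2\int\phi(x_1)v_1(x_1,m)\,dx_1-a_m(v,v)\Big\}.$$
In a half-plane, a unit tangential force at the boundary point $y$ produces the tangential boundary displacement $-c_*\log|x_1-y|+\text{const}$, where $c_*=(\lambda+2\mu)/(2\pi\mu(\lambda+\mu))$. This is Flamant's solution [14, Ch. 2].

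Multiply this solution by a cutoff that equals 1 near $[\frac14,\frac34]\times\{m\}$ and vanishes near the other three sides. The remaining correction has smooth data depending smoothly on $y$, and is smooth up to the flat bottom away from the corners. Thus, for $\phi$ supported in $[\frac14,\frac34]$,
$$\mathcal C(\phi)=c_*B(\phi)+\iint R(x,y)\phi(x)\phi(y)\,dx\,dy$$
with a fixed Lipschitz kernel $R$.

For $f$ supported in $[0,M]$ and $rM\le\frac14$, take $\phi(x_1)=(2/c_*)^{1/2}r^{-1}f((x_1-\frac12)/r)$. Then
$$\tfrac12\mathcal C(\phi)=B(f)+O(\log(1/r))\Big(\int f\Big)^2+O\big(rM\|f\|_{L^1}^2\big).$$
Apply this to the modified functions, with $r$ so small that the last term is below $0.01$. The middle term vanishes for paths. For other selections it is at most $Z^5$, which the penalty in (5.2) dominates.

Since $\mathcal C^{1/2}$ is a seminorm bounded by $C\|\cdot\|_{L^2}$, we may approximate the rescaled edge functions in $L^2$ by step functions. We obtain a number $Z_1\ge Z$ and:

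- disjoint closed intervals $I_1,\dots,I_M\subset[\frac12,\frac34]$ of positive length, with endpoints in $Z_1^{-1}\mathbb Z$;
- for each edge $e$ ending in layer $i$, a rational step function $\phi_e$ on this grid, supported in $I_i$, and a rational cost $\bar c_e$, both bounded by $Z_1$.

With $\phi_\gamma=\sum\phi_{e_i}$ and $\bar W(\gamma)=\sum\bar c_{e_i}-\frac12\mathcal C(\phi_\gamma)$, they satisfy
$$|\bar W-W|\le0.1\ \text{ for paths},\qquad \bar W\ge1\ \text{ for all other selections}.\tag{5.3}$$

*3. The loads.* Let $\eta$ be small and $w=\eta/(4Z_1)$. Choose $y_0\in\eta\mathbb Z$ with $y_0\le m<y_0+\eta$. Assign to the edges distinct heights $y_e\in4w\mathbb Z\cap[y_0,y_0+\eta]$.

For $x_1\in I_i$, let $S(x_1)$ be the set of heights of the edges ending in layer $i$. For other $x_1$, let $S(x_1)=[y_0-5\eta,y_0+5\eta]$. Let $\psi$ equal 1 on $[-w,w]$, vanish outside $[-2w,2w]$, and be affine in between. Writing $I_e$ for the interval belonging to $e$, define
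$$D(x)=\min\{w,\operatorname{dist}(x_2,S(x_1))\},\qquad \Psi(x)=\sum_e\phi_e(x_1)\psi(x_2-y_e),$$
$$\Phi(x)=Z_2D(x)+\sum_e\frac{\bar c_e}{|I_e|}1_{I_e}(x_1)\psi(x_2-y_e).$$

Let $u^0=(0,\,1-4(x_2-\frac12)_+^2)$. Let $L^0$ consist of the body force and lateral tractions in equilibrium with $u^0$. Since $u^0=(0,1)$ for $x_2\le\frac12$, this field is the unconstrained solution for $L^0$ on every $\Omega(\alpha)$. Let $L^1$ and $L^2$ be given by the body forces $(-\partial_2\Psi,0)$ and $(0,\partial_2\Phi)$. We use the load
$$L=L^0+tL^1+t^2L^2 .$$

The unconstrained solution is $u^0+tu^1+t^2u^2$. By Lemma 3.1 and linearity, $u^1$ and $u^2$ are bounded by $Z^{O(1)}$ in $W^{1,p}\subset L^\infty$, uniformly in $\alpha$. For small $t$ the vertical displacement on $\Gamma_C(\alpha)$ is positive, so this solution is $u(\alpha)$.

We have $\langle L^1,u^0\rangle_\alpha=0$ and $\langle L^2,u^0\rangle_\alpha=Z_2w-\int\Phi(x_1,\alpha(x_1))\,dx_1$. Hence, with an explicit rational $E^0$ independent of $\alpha$,
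$$\mathcal E(\alpha):=\frac{E(\alpha)-E^0}{t^2}=\int_0^1\Phi(x_1,\alpha(x_1))\,dx_1-\tfrac12a_\alpha(u^1,u^1)+O(tZ^{O(1)}).\tag{5.4}$$

*4. The energy of a shape.* The number $a_\alpha(u^1,u^1)^{1/2}$ is the dual energy norm of $L^1$. Integration by parts gives
$$\langle L^1,v\rangle_\alpha=\int_0^1(\Psi v_1)(x_1,\alpha(x_1))\,dx_1+\int_{\Omega(\alpha)}\Psi\,\partial_2v_1\,dx.\tag{5.5}$$
As $|\Psi|\le Z_1$, this norm is at most $CZ_1$.

Call $\alpha$ *regular* if $D<w$ along its whole graph. If $\alpha$ is not regular, the slope bound gives $\int D(x_1,\alpha(x_1))\,dx_1\ge w^2/(4C_1)$. For large $Z_2$ and small $t$, it follows that $\mathcal E(\alpha)\ge1$.

Let $\alpha$ be regular. Then $|\alpha-m|\le7\eta$, and over each $I_i$ the graph stays within $w$ of a single height $y_{e_i}$. This defines a selection $\gamma$, and $\Psi=\phi_\gamma$ along the graph. By (5.5), $L^1$ differs by $O(Z_1\eta^{1/2})$ in dual norm from the horizontal line load $\phi_\gamma$ placed at height $m+7\eta$.

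The dual norm of a fixed line load decreases when the body is enlarged. It therefore lies between its values for the rectangles $\Omega(m\pm7\eta)$. Moving the load to the bottom of either rectangle costs $O(Z_1\eta^{1/2})$ again. Stretching the rectangle vertically onto $\Omega(m)$ changes energy norms by a factor $1+O(\eta)$, by Korn's inequality. Thus
$$a_\alpha(u^1,u^1)=\mathcal C(\phi_\gamma)+O(Z_1^2\eta^{1/2}).$$
For small $\eta$ and $t$, (5.4) now gives
$$\Big|\mathcal E(\alpha)-\bar W(\gamma)-Z_2\int_0^1D(x_1,\alpha(x_1))\,dx_1\Big|\le0.1.\tag{5.6}$$

Every selection arises from some $\alpha\in\mathcal U_{ad}$ with $D=0$ on its graph. Indeed, take $\alpha=y_{e_i}$ on $I_i$, affine in the gaps and constant near the two ends. Then correct the area by a hat function on $[0,\frac12]$ of height at most $4\eta$ in absolute value. All slopes are $O(\eta Z_1)$.

By (5.3) and (5.6), a path with $W\le0.1$ gives $\min\mathcal E\le0.3$. Conversely, if $\mathcal E(\alpha)\le0.6$, then $\alpha$ is regular and its selection is a path with $W\le0.8$. Take $E^\sharp=E^0+t^2/2$.

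Finally, multiply all loads by a fixed small positive rational, so that $|F|,|P|\le1$. The contact constraint stays inactive, so all energies are multiplied by the square of this number. Rescale $E^\sharp$ likewise. For sufficiently large $n=Z^{O(1)}$, the data have size $n$ and (i), (ii) hold. ∎

Next we construct a load whose integer translates interact at only one prescribed distance, up to an exponentially small error. Put $\mathfrak m(\omega)=\min(|\omega|,1/|\omega|)$.

**LEMMA 5.2.** *Let $k\ge2$ and $\nu\ge4k$ be even. There is a real function $\xi$, supported in $[\frac14,\frac34]$, such that*
$$|\hat\xi(\omega)|\le\nu^{21\nu}\,\mathfrak m(\omega)^\nu,\qquad |B(\xi,\xi(\cdot-j))-\delta_{jk}|\le2^{-\nu}\quad(j=1,2,\dots).\tag{5.7}$$
*It can be evaluated in time polynomial in $\nu$ and in the number of digits required.*

*Proof.* Let
$$Q(y)=c\,y^\nu\prod_{1\le j\le2k,\ j\ne k}(1+j^2y)=\sum_rQ_ry^r,\qquad \mathcal K(x)=Q(-x^{-2}),$$
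with $c$ chosen so that $\mathcal K(k)=1$. Since $k$ and $\nu$ are even, $c>0$, and so all $Q_r\ge0$. From $\prod_{j\ne k}|1-j/k|=(k!/k^k)^2\ge e^{-2k}$ we get $c\le k^{2\nu}e^{2k}$. Consequently $Q(4)\le\nu^{3\nu}$, and
$$\mathcal K(j)=\delta_{jk}\quad(1\le j\le2k),\qquad |\mathcal K(j)|\le e^{2k}4^{-\nu}\le2^{-\nu-1}\quad(j>2k).$$

The even polynomial $\sum_rQ_r\omega^{2r}/(2r-1)!$ is nonnegative. Splitting its roots writes it as $|p(i\omega)|^2$, where $p$ is a real polynomial of degree at most $2\nu$ with a zero of order $\nu$ at the origin. Since $\partial^{2r}\log|x|=-(2r-1)!\,x^{-2r}$, we have
$$-p(\partial)p(-\partial)\log|x|=\mathcal K(x)\qquad(x\ne0).$$

Put $\rho=\nu^{-6}$, and define $\varphi$ and $\xi$ by
$$\hat\varphi(\omega)=1-\Big(1-\Big(\frac{\sin\rho\omega}{\rho\omega}\Big)^{3\nu}\Big)^{\nu},\qquad \xi=(p(\partial)\varphi)(\cdot-\tfrac12).$$
The function $\varphi$ is an even, explicit combination of B-splines, supported in $|x|\le3\nu^2\rho$. It satisfies $\|\varphi\|_{L^1}\le2^\nu$ and $|\hat\varphi|\le2^\nu\min(1,|\rho\omega|^{-3\nu})$. Also $|p(i\omega)|^2\le Q(1)\max(\omega^{2\nu},\omega^{4\nu})$. These bounds give the first estimate in (5.7).

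Integration by parts gives $B(\xi,\xi(\cdot-j))=(\mathcal K*\varphi*\varphi)(j)$. The function $\varphi*\varphi$ has integral 1, and its moments of orders $1,\dots,2\nu-1$ vanish. On the complex disc $|z-j|\le\frac12$ we have $|\mathcal K|\le Q(4)$. Taylor expansion at $j$ therefore yields
$$|(\mathcal K*\varphi*\varphi)(j)-\mathcal K(j)|\le2\cdot4^\nu\nu^{3\nu}(12\nu^2\rho)^{2\nu}\le2^{-\nu-1}.$$
This proves the second estimate. The only nonrational step is finding the roots of a rational polynomial, which takes polynomial time. ∎

We use Lemma 5.2 twice. Copies of one such load on $k$ scales will transport $k^3$ bits along the boundary. A second, finer load will allow the paths to generate these copies while remembering far fewer bits.

**LEMMA 5.3.** *Let $k$ be large and even. From a 3-CNF formula in $k^3$ variables one can construct a path problem of size $\exp(O(k\log^3k))$ with the following properties. If the formula is satisfiable, some path has $W\le0.1$. From every path with $W<0.9$, a satisfying assignment can be read off.*

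*Proof.* Put $\Theta=k\log^2k$. We choose parameters $\nu,H,T,\nu',q$ in this order. A *word* is an integer in $[0,2^k)$, viewed also as a string of $k$ bits.

*1. Transporting an assignment.* Divide the variables into $k^2$ groups of $k$, indexed by $(\ell,j\bmod k)$ with $0\le\ell<k$. Let $\xi$ be given by Lemma 5.2, and put $\Lambda=\nu^{50}$.

Give each of the $O(k^9)$ distinct clauses its own interval of length $k\Lambda^{k-1}$. Place these intervals side by side to fill $[0,X)$. On each level $\ell$, partition $[0,X)$ into the intervals $I_{\ell j}=[j\Lambda^\ell,(j+1)\Lambda^\ell)$, and put
$$\xi_{\ell j}(x)=\Lambda^{-\ell}\xi(\Lambda^{-\ell}x-j).$$

A *labelling* $s$ assigns to each $I_{\ell j}$ a word $s_{\ell j}$, read as truth values for the group $(\ell,j\bmod k)$. It is *accepted* if each clause is made true by the label of some $I_{\ell j}$ inside that clause's interval. It is *periodic* if $s_{\ell j}=s_{\ell,j+k}$ whenever both are defined. Each clause interval contains representatives of all groups. Hence the accepted periodic labellings correspond exactly to the satisfying assignments.

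Since $\mathfrak m(\omega)\mathfrak m(b\omega)\le1/b$ for $b\geq 1$, formulas (5.1) and (5.7) give
$$|B(\xi_{\ell j},\xi_{\ell'j'})|\le2\nu^{42\nu}\Lambda^{1-\nu}\le2^{-\nu}\qquad(\ell\ne\ell').$$
Let $d_{\ell j}$ count those of the indices $j\pm k$ that are in range. Put
$$g_s=\sum s_{\ell j}\xi_{\ell j},\qquad U(s)=\sum(B(\xi)+d_{\ell j})\,s_{\ell j}^2\ge0 .$$
Expanding $B(g_s)$, we obtain
$$\Big|U(s)-B(g_s)-\sum(s_{\ell j}-s_{\ell,j+k})^2\Big|\le(kX)^24^k2^{-\nu}\le0.01,\tag{5.8}$$
if $\nu$ is a sufficiently large multiple of $k\log k$.

Let $\Xi_{\ell j}$ and $G_s$ be the compactly supported primitives of $\xi_{\ell j}$ and $g_s$. The number $X$ and the maxima of $|\Xi_{\ell j}|$, $|G_s|$ and $|g_s|$ are all $e^{O(\Theta)}$.

*2. Reading one word at a time.* A vertex cannot record the current words of all $k$ levels, because that would require $2^{k^2}$ vertices. We therefore repeat these words in turn on a finer scale.

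Let $1/H$ be an integer. Divide $[0,X)$ into *cells* $[r\delta,(r+1)\delta)$ of length $\delta=H^2/k$. Cell $r$ *belongs* to the interval $I_{\ell j}$ that contains it and has level $\ell=r\bmod k$.

A *table* $t$ assigns a word $t_r$ to each cell, with $t_r=0$ on the first cell belonging to each $I_{\ell j}$. The last cells belonging to the $I_{\ell j}$ define a labelling $s(t)$. The table is *consistent* if, for each $I_{\ell j}$, all its cells other than the first carry the same word.

For $0\le i<X/H$ put
$$c_i=\sum_r t_r\,[\Xi_{\ell j}(iH)],$$
and put $c_i=0$ for other $i$. The sum runs over the $k$ cells in $[iH,iH+H^2)$, and $I_{\ell j}$ is the interval to which cell $r$ belongs. The brackets denote a fixed rounding to $H\mathbb Z$ with error at most $H$.

Let $b_q$ be the $q$-fold convolution of $1_{[0,1]}$, where $3\le q\le k$. Define
$$G^t(x)=\sum_ic_i\,b_q(x/H-i-1),\qquad g^t=(G^t)'.$$

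Suppose $t$ is consistent and $s=s(t)$. A first cell occurs in the sum for $c_i$ only if $iH$ is the left endpoint of its $I_{\ell j}$, where $\Xi_{\ell j}$ vanishes. Hence $|c_i-G_s(iH)|\le k2^kH$ for all $i$. The integer translates of $b_q$ are nonnegative and sum to 1, and $b_q'=b_{q-1}-b_{q-1}(\cdot-1)$. Therefore
$$\|G^t-G_s\|_\infty\le e^{O(\Theta)}H,\qquad \|g^t\|_\infty\le\max_i|c_i-c_{i-1}|/H\le e^{O(\Theta)},$$
with constants independent of $H$ and $q$. By (5.1), we can fix $H\le e^{-\Theta}$ with $1/H=e^{O(\Theta)}$ so that, for all $3\le q\le k$,
$$|B(g^t)-B(g_{s(t)})|\le0.01\qquad\text{for consistent }t.\tag{5.9}$$

For arbitrary tables we still have $|c_i|\le e^{O(\Theta)}$, and so
$$|\widehat{G^t}(\omega)|\le e^{O(\Theta)}\min(1,2/|H\omega|)^q.\tag{5.10}$$
In particular, there is an integer $T=e^{O(\Theta)}$ such that $B(g^t)\le T^2-1$ for all $t$ and $q$.

*3. Enforcing consistency.* Let $\zeta$ be the function of Lemma 5.2 with parameters $k$ and $\nu'$. Call a cell *ordinary* if it is not a first cell, and let $d_r$ count the ordinary cells among $r\pm k$. Put
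$$z^t(x)=T\sum_rt_r\,\delta^{-1}\zeta(x/\delta-r),\qquad U'(t)=T^2\sum_r(B(\zeta)+d_r)\,t_r^2 .$$
Let $\Gamma(t)$ be the sum of $(t_r-t_{r+k})^2$ over the pairs $r,r+k$ of ordinary cells. It is a nonnegative integer, and it vanishes exactly when $t$ is consistent. Since first cells carry zero, (5.7) gives
$$|U'(t)-B(z^t)-T^2\Gamma(t)|\le T^2(X/\delta)^24^k2^{-\nu'}\le0.01,\tag{5.11}$$
if $\nu'$ is a sufficiently large multiple of $\Theta$.

The fine load and the smooth load hardly interact. Indeed, (5.1), (5.7) and (5.10) give
$$|B(z^t,g^t)|\le e^{O(\Theta\log k)}\int\mathfrak m(\delta\omega)^{\nu'}\Big|\frac2{H\omega}\Big|^q d\omega\le e^{O(\Theta\log k)}\Big(\frac{2\delta}H\Big)^q,$$
with constants independent of $q$. Since $2\delta/H\le e^{-\Theta}$, this is at most $0.01$ when $q$ is a sufficiently large multiple of $\log k$.

Now put
$$W(t)=U(s(t))+U'(t)-B(g^t+z^t).$$
If $t$ is inconsistent, (5.11) and the choice of $T$ give $W(t)\ge0.97$. If $t$ is consistent, (5.8), (5.9) and (5.11) show that $W(t)$ is within $0.05$ of the integer $\sum(s_{\ell j}-s_{\ell,j+k})^2$, where $s=s(t)$. Thus $W(t)\le0.05$ if $t$ is consistent with periodic $s(t)$, and $W(t)\ge0.95$ otherwise.

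*4. The graph.* Continue the cells up to $X+1$, with $t_r=0$, so that they cover the support of $g^t$. Use one layer for each cell boundary. At a boundary in $[iH,(i+1)H)$, a vertex records:

- the coefficients $c_{i-q},\dots,c_{i-1}$;
- the partial sum for $c_i$;
- one bit telling whether the current clause has been made true by a last cell.

The initial layer contains only the zero record. An edge chooses an allowed word $t_r$ and updates the record. We omit the edges that finish a clause interval without the clause having been made true. The paths are then exactly the tables with accepted $s(t)$.

An edge determines the restriction of $g^t+z^t$ to its cell, which we take as $f_e$. It also determines that cell's contribution to $U+U'$, which we take as $c_e$. Since $g^t+z^t$ has mean zero, dilating the cells to unit length preserves $W$.

Each recorded number takes $e^{O(\Theta)}$ values, and $q=O(\log k)$. By (5.7), all costs, maxima and Lipschitz constants are $e^{O(\Theta\log k)}$. The size is therefore $e^{O(\Theta\log k)}=\exp(O(k\log^3k))$. The data are computable as required, by Lemma 5.2 and quadrature. ∎

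The *Exponential Time Hypothesis* [12] asserts that, for some $c'>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas in $v$ variables in time $O(2^{c'v})$.

**THEOREM 5.1.** *Assume the Exponential Time Hypothesis. Fix $\mathcal U_{ad}$ as in Section 2 and a homogeneous isotropic material with rational Lamé constants $\lambda\ge0$, $\mu>0$. Let only the top side be clamped. Then there is $c>0$ such that no deterministic algorithm computes, for all loads of size $n$, either a number $E^\circ$ or a shape $\alpha^\circ$ as in (2.1) in time*
$$O\Big(\exp\frac{c\log^3n}{(\log\log n)^9}\Big).$$

*Proof.* Pad a given formula in $v$ variables to $k^3=O(v)$ variables. Lemmas 5.3 and 5.1 produce, in time $2^{o(v)}$, loads of size $n$ with $\log n=O(k\log^3k)$.

By these lemmas and (2.1), the formula is satisfiable if and only if $E^\circ\le E^\sharp$. If it is satisfiable, every $\alpha^\circ$ obeying (2.1) also yields a satisfying assignment, which can be checked directly. Either output therefore decides satisfiability.

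Finally, $\log^3n/(\log\log n)^9=O(k^3)=O(v)$. For small $c$, the stated running time contradicts the hypothesis. ∎

We close with three remarks.

i) In the setting of Theorem 5.1, problem $(\mathbf P)$ has no polynomial algorithm, and the exponent 3 of Theorem 4.1 is optimal. The factor $(\log\log n)^9$ between the two bounds remains open.

ii) In the hard examples the body is lifted off the foundation. The difficulty thus comes from the nonconvex dependence on the shape. By Theorem 4.1, active contact does not raise the exponent.

iii) Both results concern the worst case. The hard loads oscillate on very fine scales, and the constants in Algorithm 4.1 are large. We make no claim about its practical speed.
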